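# Sharp limits of the unconstrained framework for eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how quickly Kim's unconstrained eigenvalue functional $\frac12\langle x,Mx\rangle-\gamma\|x\|_B$ acquires bad local minimizers outside the Euclidean setting. We first replace $\|\cdot\|_B$ by a norm on $\mathbb R^N$ at Banach–Mazur distance $d$ from Euclidean space. If, for every positive definite $M$, all local minimum values are within a factor $K$ of the global one, then $d^2\le (CN)^{(K-1)/(K+1)}$ with an absolute constant $C$. The $\ell_p$ norms, $1<p\le2$, give equality with $C=1$. Up to the constant, this extends Lewis's bound for subspaces of $L_p$ to all norms with the same 2-uniform convexity constant. Next, we add a continuous, even, 2-homogeneous term at distance $\delta$ from the quadratic forms. Over all real symmetric matrices, the worst eigenvalue error at a local minimizer is then at least $4\delta/(\ln N+56)$, and the entropy attains $4\delta/\ln N$. Both lower bounds fail for Hermitian matrices, where we classify the smooth phase-invariant terms that never create a spurious local minimizer.

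## 1 Introduction

Given real symmetric $N\times N$ matrices $A$ and $B$, with $B$ positive definite, the smallest eigenvalue of $Ax=\lambda Bx$ can be found by minimizing
$$\tfrac12\langle x,Mx\rangle-\gamma\|x\|_B,\qquad M=A+\gamma B,\quad \|x\|_B=\sqrt{\langle x,Bx\rangle},\tag{1}$$
where $\gamma>0$ makes $M$ positive definite. Functionals of this kind go back to Auchmuty [1]. Kim [5] showed that every local minimizer of (1) is global, and built a framework of algorithms on it. He closed by drawing attention to the form of (1), a convex quadratic minus a convex function of linear growth, and by proposing extensions to nonlinear operators. This raises a question: "If a term of (1) is no longer Euclidean, how wrong must the eigenvalue at some local minimizer be?"

There are several related works on local minimizers. Levin, Kileel and Boumal [9] study parametrizations that preserve them for every cost, and Lasserre [8] studies individual cubic and quartic forms without spurious ones. Nesterov [13] uses second-order conditions to obtain approximation guarantees over $\ell_p$ balls. We want a lower bound that holds for every norm.

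The closest earlier results come from the geometry of normed spaces. We will see that the worst ratio $K$ between global and local minimum values is exactly the 2-uniform convexity constant of the norm, so that $K=1$ forces a Euclidean norm by the Jordan–von Neumann theorem [4]. For $L_p$ with $1<p\le2$, the constant is $K=1/(p-1)$ [2]. Lewis [10] proved that every $N$-dimensional subspace of $L_p$ has Banach–Mazur distance $d\le N^{1/p-1/2}$ from Euclidean space, that is,
$$d^2\le N^{\theta},\qquad \theta=\frac{K-1}{K+1}.\tag{2}$$
The same holds in the Schatten classes [17].

These theorems use much more than the value of $K$. For a general norm, the theorems of Maurey–Pisier [12], Kwapień [7] and Tomczak-Jaegermann [16] combine to give $d^2\le C(K,\eta)N^{\theta+\eta}$ for each $\eta>0$; see also [6]. This misses the exponent in (2). Moreover, its constant gives no control as $K\to1$, which is the regime of small perturbations of (1). In that regime, Passer [15] obtained an estimate with a coefficient of order $N^2$, under a weaker parallelogram condition. Iterating the two-point inequality in Kwapień's argument gives order $\ln N$, with a coefficient that is not sharp for our problem.

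Our goal therefore has two parts. The first is to prove $d^2\le(CN)^\theta$ for every real norm, with one absolute constant. This also gives the sharp leading constant for homogeneous nonlinear perturbations of $A$. The second is to examine Hermitian matrices, which Kim's framework also covers. There the lower bound is false, and we identify all smooth homogeneous, phase-invariant terms for which local minimizers remain global.

Section 2 proves the lower bounds in the real case. Section 3 treats the complex case. Section 4 gives the examples that establish sharpness.

## 2 A non-Euclidean eigenvalue problem on a real space

Throughout, $N\ge2$ and $\|\cdot\|$ is the Euclidean norm. We identify a symmetric matrix $P$ with the form $P(x)=\langle x,Px\rangle$, and inequalities between functions are pointwise. Let $\mathcal H_N$ be the set of continuous $R:\mathbb R^N\to\mathbb R$ with $R(tx)=t^2R(x)$ for all real $t$. We call $R$ *positive* if $R(x)>0$ for $x\ne0$. A form $P$ *touches $R$ from below* at $z\neq0$ if $P\le R$ near $z$ and $P(z)=R(z)$.

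For positive $Q\in\mathcal H_N$, put
$$D(Q)=\inf\{D:\ Q\le P\le DQ\ \text{ for some quadratic form }P\}.$$
The Banach–Mazur distance of a norm $G$ from Euclidean space is $d(G)=\sqrt{D(G^2)}$. It is the same for the dual norm $G_*$, and John's theorem says that $d(G)\le\sqrt N$ [17].

We start with the computation behind [5, Lemma 1].

**Lemma 1.** *Let $Q\in\mathcal H_N$ be positive, $G$ a norm and $\gamma>0$. Set $F=\frac12Q-\gamma G$ and $\mu=Q/G^2$. The local minimizers of $F$ are exactly the local minimizers $x\ne0$ of $\mu$ with $G(x)=\gamma/\mu(x)$. At such a point, $F(x)=-\gamma^2/(2\mu(x))$.*

*Proof.* The origin is not a local minimizer, since $F(tx)<0$ for $x\ne0$ and small $t>0$. Elsewhere,
$$F=\frac\mu2\Big(G-\frac\gamma\mu\Big)^2-\frac{\gamma^2}{2\mu}.$$
The claim follows because $\mu$ is continuous and constant on rays. ∎

For (1), the value of $\mu$ at an eigenvector is the shifted eigenvalue $\gamma+\lambda$. We consider two extensions of (1).

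In the first, we take a norm $G$ and $F=\frac12M-\gamma G$. We define
$$K(G)=\sup\frac{\min F}{F(x)}=\sup\frac{\mu(x)}{\min\mu}\in[1,\infty],$$
with the supremum over all positive definite $M$ and all local minimizers $x$.

In the second, we take $R\in\mathcal H_N$ and
$$F(x)=\tfrac12A(x)+\tfrac12R(x)+\tfrac\gamma2\|x\|^2-\gamma\|x\|,\qquad \lambda(x)=\frac{A(x)+R(x)}{\|x\|^2},\tag{3}$$
where $\gamma>\max(0,-\min\lambda)$. For differentiable $R$, the nonzero critical points solve the nonlinear eigenvalue problem $Ax+\frac12\nabla R(x)=\lambda x$. We define
$$\varepsilon(R)=\sup\big(\lambda(x)-\min\lambda\big),\qquad \delta(R)=\inf_P\max_{\|x\|=1}|R(x)-P(x)|.$$
Here the supremum is over all symmetric $A$ and all local minimizers $x$ of (3), and $P$ ranges over quadratic forms. By Lemma 1, neither $K(G)$ nor $\varepsilon(R)$ depends on $\gamma$.

**Lemma 2.** *Let $R\in\mathcal H_N$, let $x,y$ be linearly independent, and let $k<\frac12(R(x+y)+R(x-y))-R(x)$. Then some quadratic form $P$ with $P(y)=k$ touches $R$ from below at some point.*

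*Proof.* Write vectors as $ax+sy+w$, with $w$ orthogonal to $x$ and $y$. Put $b=\frac12(R(x+y)-R(x-y))$ and
$$\psi(s,w)=R(x+sy+w)-bs-ks^2+L\|w\|^2,\qquad |s|\le1,\ \|w\|\le1.$$
We have $\psi(\pm1,0)>\psi(0,0)$. By continuity, there is $w_0\in(0,1)$ such that $\psi(\pm1,w)>\psi(0,0)$ for $\|w\|\le w_0$ and all $L\ge0$. For large $L$, we also have $\psi>\psi(0,0)$ wherever $\|w\|\ge w_0$. Hence $\psi$ attains its minimum $\psi_0$ at an interior point.

Take $P=\psi_0a^2+bas+ks^2-L\|w\|^2$. On the hyperplane $a=1$ we have $R-P=\psi-\psi_0$, and homogeneity finishes the proof. ∎

**Proposition 1.** *For $K\ge1$, we have $K(G)\le K$ if and only if*
$$G(x+y)^2+G(x-y)^2\ge2G(x)^2+\tfrac2KG(y)^2\quad\text{for all }x,y.\tag{4}$$
*For $\varepsilon\ge0$, we have $\varepsilon(R)\le\varepsilon$ if and only if*
$$R(x+y)+R(x-y)\le2R(x)+2R(y)+2\varepsilon\|y\|^2\quad\text{for all }x,y.\tag{5}$$

*Proof.* Assume (4), and let $x$ be a local minimizer of $\mu$ with value $\mu_0$. The function $\Psi=M-\mu_0G^2$ vanishes at $x$ and is nonnegative nearby. For small $s$,
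$$0\le\Psi(x+sy)+\Psi(x-sy)\le2s^2\big(M(y)-\mu_0G(y)^2/K\big).$$
Thus $\mu_0\le K\mu(y)$ for all $y\ne0$. The same argument with $\Psi=A+R-\lambda(x)\|\cdot\|^2$ shows that (5) implies $\varepsilon(R)\le\varepsilon$.

Both inequalities are trivial for dependent $x,y$, so for the converses we take them independent. Suppose that $\varepsilon(R)\le\varepsilon$. Take $k$ and $P$ as in Lemma 2, and set $A=-P$. Then $\lambda$ has a local minimum equal to $0$, so $R(y)-k\ge-\varepsilon\|y\|^2$. Letting $k$ increase to its bound gives (5).

Suppose that $K(G)\le K$, and let $k>\frac12(G(x+y)^2+G(x-y)^2)-G(x)^2$. Lemma 2, applied to $-G^2$, gives a form $M_0$ with $M_0(y)=k$ and a point $z\ne0$ such that $M_0\ge G^2$ near $z$, with equality at $z$. Choose a linear form $\ell$ with $|\ell|\le G$ and $\ell(z)=G(z)$. The quadratic form $M_0-\ell^2$ has a local minimum at $z$, so it is positive semidefinite. Therefore
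$$M=M_0+\eta\operatorname{dist}(\cdot,\mathbb Rz)^2$$
is positive definite for $\eta>0$, and $M/G^2$ has the local minimum value $1$ at $z$. It follows that $k+\eta\|y\|^2\ge G(y)^2/K$. Passing to the limit in $\eta$ and $k$ gives (4). ∎

The term $\eta\operatorname{dist}(\cdot,\mathbb Rz)^2$ makes the corresponding local minimizer of $F$ strict, and it can be added to $A$ in (3) as well. Hence both suprema are unchanged if only strict local minimizers are counted.

Suppose that $G$ satisfies (4), and put $Q=G_*^2$, so that $Q(u)=\max_x(2\langle u,x\rangle-G(x)^2)$. Then
$$Q(u+v)+Q(u-v)=\max_{x,y}\big[4\langle u,x\rangle+4\langle v,y\rangle-G(x+y)^2-G(x-y)^2\big].$$
With $q=K+1$, inequality (4) yields
$$Q(u+v)+Q(u-v)\le2Q(u)+2(q-1)Q(v).\tag{6}$$

Until the end of the proof of Proposition 2, $Q\in\mathcal H_N$ is any positive function satisfying (6) with $q>2$, and
$$\theta=1-\frac2q=\frac{K-1}{K+1}.$$
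We do not assume convexity unless we say so. Apply (6) to the pair $\frac{u+v}2,\frac{u-v}2$ in both orders and average. This gives
$$Q(u)+Q(v)\le\tfrac q4\big(Q(u+v)+Q(u-v)\big).\tag{7}$$

### 2.1 A maximum principle

Iterating (7) loses a factor $q/2$ each time the number of vectors doubles, which gives too large an exponent. We instead compare $Q$ with a corrected $\ell_q$ norm, and use (7) only once.

**Lemma 3.** *For any vectors $x_1,\dots,x_m$ and independent uniform signs $\xi_i$,*
$$\mathbb E\,Q\Big(\sum_i\xi_ix_i\Big)\ge c\Big(\sum_iQ(x_i)^{q/2}\Big)^{2/q}.$$
*One may take $c=e^{-40\theta}$ if $q\le4$, and $c=1/11$ for every $q$ if $Q$ is convex.*

*Proof.* Discard zero vectors, and put
$$f(a)=\mathbb E\,Q\Big(\sum_i\xi_ia_ix_i/\sqrt{Q(x_i)}\Big),\qquad a\in\mathbb R^m.$$
Then $f\in\mathcal H_m$ is positive and satisfies (6) and (7). It is invariant under sign changes of the coordinates, and $f(e_i)=1$. Set
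$$\pi_i=\frac{|a_i|^q}{\|a\|_q^q},\qquad\sigma=\sum_i\pi_i^2,\qquad\tau=\sum_i\pi_i^3,$$
$$\beta=\frac{2(q-2)}{q^2}=\theta(1-\theta),\qquad\Lambda(a)=\|a\|_q^2\,e^{\beta\sigma}.$$
Let $\nu>0$ be the minimum of $f/\Lambda$, attained at a point $a$ with $\|a\|_q=1$. Since $\Lambda\ge\|\cdot\|_q^2$, it suffices to prove $\nu\ge c$.

We first show that $\max_i\pi_i\ge1/8$ at $a$. We work in the coordinates where $a_i\ne0$, so that $\Lambda$ is smooth near $a$. If $b=(\pm a_i)_i$, then $f(b)=f(a)$, and (6) gives
$$\Lambda(a+sb)+\Lambda(a-sb)-2\Lambda(a)\le2(q-1)s^2\Lambda(a).$$
Divide by $s^2$, let $s\to0$, and average over the signs. We obtain $\sum_ia_i^2\partial_i^2\Lambda\le2(q-1)\Lambda$ at $a$. Write $\Theta_i=a_i\partial_i$ and $\phi=\ln\Lambda$. Since $\sum_i\Theta_i\Lambda=2\Lambda$, the inequality becomes
$$\sum_i\big(\Theta_i^2\phi+(\Theta_i\phi)^2\big)\le2q.\tag{8}$$

From $\Theta_i\pi_j=q\pi_j(\delta_{ij}-\pi_i)$, we compute
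$$\Theta_i\sigma=2q\pi_i(\pi_i-\sigma),\qquad\Theta_i\phi=2\pi_i+2q\beta\pi_i(\pi_i-\sigma).$$
Consequently,
$$\sum_i\Theta_i^2\phi=2q(1-\sigma)+2q^2\beta(\sigma-4\tau+3\sigma^2),$$
$$\sum_i(\Theta_i\phi)^2\ge4\sigma+8q\beta(\tau-\sigma^2)\ge4\sigma,$$
where $\sigma^2\le\tau$ by the Cauchy–Schwarz inequality. Substituting in (8) gives
$$2(q-2)(\sigma-8\tau+6\sigma^2)\le0.$$
Hence $\sigma\le8\tau\le8\sigma\max_i\pi_i$, as claimed. We may assume that $\pi_1\ge1/8$.

If $Q$ is convex, then convexity and sign invariance give
$$\nu e^\beta\ge f(a)\ge f(a_1e_1)=\pi_1^{2/q}\ge\tfrac18.$$
Since $\beta\le1/4$, we obtain $\nu\ge1/11$.

In general, write $a=a_1e_1+a'$. By (7) and sign invariance,
$$\tfrac q2\nu e^\beta\ge\tfrac q2f(a)\ge a_1^2+f(a')\ge\pi_1+\nu(1-\pi_1).$$
Thus $1/\nu\le1+8(\frac q2e^\beta-1)$. For $q\le4$ we have $\theta\le1/2$, so $\frac q2e^\beta\le e^\theta/(1-\theta)\le1+5\theta$. Therefore $1/\nu\le1+40\theta\le e^{40\theta}$. ∎

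**Remark 1.** The dimension plays no part in Lemma 3. Thus every real Banach space whose squared norm satisfies (6) has cotype $q$, with constant at most $\sqrt{11}$. The Maurey–Pisier theorem gives only the exponents larger than $q$.

### 2.2 The halving method

For a positive semidefinite matrix $\Sigma$, let $\Gamma(\Sigma)$ be the expectation of $Q$ at a centered Gaussian vector with covariance $\Sigma$. Applying (7) to independent Gaussian vectors gives
$$\Gamma(\Sigma')+\Gamma(\Sigma'')\le\tfrac q2\Gamma(\Sigma'+\Sigma'').\tag{9}$$

We want to use Lemma 3 with $O(N)$ vectors. Tomczak-Jaegermann's theorem [16] permits this at the cost of a constant factor, but we can only afford $1+O(\theta)$. The next lemma provides the gain.

**Lemma 4.** *Let $\Sigma$ be positive definite, and let $-\eta\Sigma\le\Delta\le\eta\Sigma$ with $0<\eta\le1$. Then*
$$\tfrac12\big(\Gamma(\Sigma+\Delta)+\Gamma(\Sigma-\Delta)\big)\le(1+\kappa\eta)\Gamma(\Sigma).$$
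*One may take $\kappa=12\theta$ if $q\le4$, and $\kappa=1$ for every $q$ if $Q$ is convex.*

*Proof.* If $Q$ is convex, then $\Gamma$ is monotone by Jensen's inequality, and the claim follows.

In general, a linear change of variables allows us to take $\Sigma=I$. Put
$$X=\tfrac12\big(\sqrt{I+\Delta}+\sqrt{I-\Delta}\big),\qquad Y=\tfrac12\big(\sqrt{I+\Delta}-\sqrt{I-\Delta}\big).$$
Then $X^2+Y^2=I$ and $Y^2\le\eta^2I$. Let $g,g'$ be independent standard Gaussian vectors. By (6) with $u=Xg$ and $v=Yg$, the left side of our claim is at most $\Gamma(I)+h(1)$, where
$$h(s)=\Gamma(X^2)+(q-1)s^2\Gamma(Y^2)-\mathbb E\,Q(Xg+sYg').$$
Inequality (6) says that $s\mapsto Q(u+sv)-(q-1)s^2Q(v)$ is concave. Hence $h$ is convex. Since $h(0)=0$, we have $h(1)\le\eta h(1/\eta)$.

Put $Z=Y/\eta$. Both $X^2$ and $Z^2$ are at most $I$, so (9) bounds each of $\Gamma(X^2)$ and $\Gamma(Z^2)$ by $\frac q2\Gamma(I)$. Using (9) once more,
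$$h(1/\eta)\le\Big(1-\frac2q\Big)\Gamma(X^2)+\Big(q-1-\frac2q\Big)\Gamma(Z^2)\le\frac{q^2-4}2\,\Gamma(I).$$
Finally, $(q^2-4)/2=\theta q(q+2)/2\le12\theta$ for $q\le4$. ∎

We use the following theorem of Marcus, Spielman and Srivastava [11, Corollary 1.5]. *If $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le\alpha$ for all $i$, then the indices can be partitioned into two sets, on each of which $\sum u_iu_i^T\le\frac12(1+\sqrt{2\alpha})^2I$.* Iterating it with summable errors is a known device; see [14].

**Lemma 5.** *Let $m=2^{14}N$, let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $c,\kappa$ be as in Lemmas 3 and 4. Every finite family in $\mathbb R^N$ satisfies*
$$\sum_iQ(x_i)\le\frac{e^{\kappa/4}\,m}{c\,\mathbb E\|g\|_q^2}\;\Gamma\Big(\sum_ix_ix_i^T\Big).$$

*Proof.* Discard zero vectors, pass to the span, and change coordinates so that $\sum_ix_ix_i^T=I$. Replacing a vector $x$ by $n$ copies of $x/\sqrt n$ changes neither side. We may therefore assume, for some large integer $k$, that
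$$2^{-k-13}\le\|x_i\|^2\le2^{-k-12}\quad\text{for all }i.$$
For a nonempty set $J$ of indices, put
$$\Sigma_J=\sum_{i\in J}x_ix_i^T,\qquad r(J)=\frac{\sum_{i\in J}Q(x_i)}{\Gamma(\Sigma_J)}.$$
Set $\eta_j=\frac3{32}2^{(j-k)/2}$ for $0\le j<k$, so that $\sum_j\eta_j<1/4$. Starting from the full set $J_0$, we construct nested sets with
$$(1-\eta_j)\Sigma_{J_j}\le2\Sigma_{J_{j+1}}\le(1+\eta_j)\Sigma_{J_j},\qquad r(J_j)\le(1+\kappa\eta_j)\,r(J_{j+1}).\tag{10}$$

Suppose that $J_j$ has been constructed. The earlier steps give $\frac12I\le2^j\Sigma_{J_j}\le2I$. Hence the vectors $\Sigma_{J_j}^{-1/2}x_i$, $i\in J_j$, have squared norms at most $2^{j-k-11}$. The partition theorem splits $J_j$ into sets $J_\pm$ with $2\Sigma_{J_\pm}\le(1+\eta_j)\Sigma_{J_j}$. Because $\Sigma_{J_+}+\Sigma_{J_-}=\Sigma_{J_j}$, both sets satisfy the lower bound in (10) as well. Lemma 4 gives
$$\Gamma(\Sigma_{J_+})+\Gamma(\Sigma_{J_-})\le(1+\kappa\eta_j)\Gamma(\Sigma_{J_j}).$$
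So one of the two sets also satisfies the last inequality in (10), and we take it as $J_{j+1}$.

At the end, $r(J_0)\le e^{\kappa/4}r(J_k)$. Taking traces in $2^k\Sigma_{J_k}\le2I$ shows that $|J_k|\le m$. List the numbers $Q(x_i)$, $i\in J_k$, as $p_1,\dots,p_m$, adding zeros if necessary. Lemma 3, applied conditionally on the absolute values of the Gaussian coefficients, gives
$$\Gamma(\Sigma_{J_k})\ge c\,\mathbb E\big\|(g_i^2p_i)_i\big\|_{q/2}\ge c\,\frac{\sum_ip_i}m\,\mathbb E\|g\|_q^2.$$
The second inequality holds because the middle expression is convex and symmetric in $p$. This bounds $r(J_k)$ and completes the proof. ∎

### 2.3 The lower bounds

**Proposition 2.** *If $q\le4$, then $D(Q)\le(e^{56}N)^\theta$. If $Q$ is the square of a norm, then $D(Q)\le(CN)^\theta$ for every $q$, with an absolute constant $C>1$.*

*Proof.* We follow the scheme of Kwapień's theorem [7]. Applying (6) to one summand at a time in $\sum_jg_jy_j$ gives
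$$\Gamma\Big(\sum_jy_jy_j^T\Big)\le(q-1)\sum_jQ(y_j).$$
By Lemma 5, whenever $\sum_ix_ix_i^T=\sum_jy_jy_j^T$, we have
$$\sum_iQ(x_i)\le D_0\sum_jQ(y_j),\qquad D_0=\frac{(q-1)e^{\kappa/4}m}{c\,\mathbb E\|g\|_q^2}.\tag{11}$$
For a symmetric matrix $\Sigma$, let $\Phi(\Sigma)$ be the infimum of $D_0\sum_jQ(y_j)-\sum_iQ(x_i)$ over all representations $\Sigma=\sum_jy_jy_j^T-\sum_ix_ix_i^T$. By (11), $\Phi$ is finite and sublinear. The Hahn–Banach theorem gives a symmetric $P$ with $\operatorname{tr}(P\Sigma)\le\Phi(\Sigma)$ for all $\Sigma$. Taking $\Sigma=\pm xx^T$ shows that $Q\le P\le D_0Q$. Hence $D(Q)\le D_0$.

If $q\le4$, then $q-1=\frac{1+\theta}{1-\theta}\le e^{3\theta}$. Jensen's inequality gives $\mathbb E\|g\|_q^2\ge m^{2/q}$, so
$$D_0\le e^{3\theta}e^{3\theta}e^{40\theta}(2^{14}N)^\theta\le(e^{56}N)^\theta.$$

Now let $Q$ be a squared norm and $q>4$. Since $\theta>1/2$, it suffices to bound $D(Q)$ by an absolute multiple of $N^\theta$. If $q>\ln N$, John's theorem gives $D(Q)\le N\le e^2N^\theta$.

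If $q\le\ln N$, choose $\lfloor m/b\rfloor\ge m/(4e^q)$ disjoint blocks of $b=\lceil e^q\rceil$ coordinates. We use the standard estimate $\mathbb E\max_{i\le b}g_i^2\ge c_0\ln b$, where $c_0>0$ is absolute. Keeping the largest coordinate in each block and applying Jensen's inequality gives
$$\mathbb E\|g\|_q^2\ge c_0q\Big(\frac m{4e^q}\Big)^{2/q}\ge\frac{c_0}{2e^2}\,q\,m^{2/q}.$$
With $c=1/11$ and $\kappa=1$, we obtain $D_0\le22e^{9/4}c_0^{-1}m^\theta$. ∎

**Theorem 1.** *There is an absolute constant $C>1$ such that every norm $G$ on $\mathbb R^N$ with $K=K(G)<\infty$ satisfies*
$$d(G)^2\le(CN)^{\frac{K-1}{K+1}}.$$
*Equivalently, every norm on $\mathbb R^N$ satisfies*
$$K(G)\ge\frac{\ln(CN)+2\ln d(G)}{\ln(CN)-2\ln d(G)}.$$

*Proof.* By Proposition 1, $Q=G_*^2$ satisfies (6) for every $q>K+1$. Apply Proposition 2 and let $q$ decrease to $K+1$. The second form follows by taking logarithms, and its denominator is positive by John's theorem. ∎

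The constant in Proposition 2 is raised to the power $\theta$, so we may differentiate the bound at $q=2$.

**Theorem 2.** *Every $R\in\mathcal H_N$ satisfies*
$$\varepsilon(R)\ge\frac{4\,\delta(R)}{\ln N+56}.$$

*Proof.* Let $\varepsilon(R)<\varepsilon<\infty$, and choose $L$ with $|R|\le L\|\cdot\|^2$. For small $\eta>0$, the function $Q=\|\cdot\|^2+\eta R$ is positive. By (5), it satisfies (6) with $q=2+\eta\varepsilon/(1-\eta L)$. Proposition 2 gives a form $P$ with $Q\le P\le DQ$, where
$$D=1+\tfrac12\eta\varepsilon(\ln N+56)+O(\eta^2).$$
On the unit sphere,
$$0\le\frac{P-I}\eta-R\le\frac{(D-1)(1+\eta L)}\eta.$$
Subtracting a multiple of $I$ shows that $2\delta(R)$ is at most the right side. Let $\eta\to0$, and then let $\varepsilon\to\varepsilon(R)$. ∎

## 3 An eigenvalue problem on complex spaces

We now let $R:\mathbb C^N\to\mathbb R$ be continuous, with $R(\zeta x)=|\zeta|^2R(x)$ for $\zeta\in\mathbb C$. We call $R$ *benign* if every local minimizer of (3) is global for every Hermitian $A$. By Lemma 1, this means that each Hermitian form touching $R$ from below at one point lies below $R$ everywhere.

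Suppose that $R$ is $C^\infty$ away from $0$. With subscripts denoting Wirtinger derivatives, put
$$H_x(w)=\sum_{i,j}R_{i\bar j}(x)w_i\bar w_j,\qquad S_x(v,w)=\sum_{i,j}R_{ij}(x)v_iw_j,\qquad S_x(w)=S_x(w,w).$$
Homogeneity gives $\sum_ix_iR_i=R$, and hence $S_x(x,\cdot)=0$ and $\sum_ix_iR_{i\bar j}=R_{\bar j}$. Taylor's formula therefore reads
$$R(x+w)=H_x(x+w)+\operatorname{Re}S_x(w)+T_x(w)+O(\|w\|^4),\tag{12}$$
where $T_x$ is the cubic term.

The next lemma adapts a classical argument on tangent spheres from the theory of taut surfaces; see [3].

**Lemma 6.** *Let $R$ be benign and $C^\infty$ away from $0$, and let $x\ne0$.*

1. *If $S_x=\sum_j\ell_j^2$ with complex linear forms $\ell_j$ vanishing at $x$, then $H_x-\sum_j|\ell_j|^2\le R$.*
2. *If $S_x(w)$ is real and negative, then $T_x(w)=0$.*

*Proof.* For $P=H_x-\sum_j|\ell_j|^2$, formula (12) gives
$$(R-P)(x+w)=2\sum_j(\operatorname{Re}\ell_j(w))^2+T_x(w)+O(\|w\|^4).\tag{13}$$
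Taking $w\perp x$ and using homogeneity, we see that $P-\eta\operatorname{dist}(\cdot,\mathbb Cx)^2$ touches $R$ from below at $x$ for every $\eta>0$. Letting $\eta\to0$ proves the first part.

For the second, take $\ell_1=S_x(\cdot,w)/\sqrt{S_x(w)}$, so that $\ell_1(w)$ is purely imaginary. The form $S_x-\ell_1^2$ has $x$ and $w$ in its kernel. It is therefore a sum of squares of linear forms vanishing at both. By the first part and (13), $s^3T_x(w)+O(s^4)\ge0$ for small real $s$. Hence $T_x(w)=0$. ∎

**Lemma 7.** *If $R$ is benign and $C^\infty$ away from $0$, then $S_x$ has rank at most one for every $x\ne0$.*

*Proof.* Suppose that the open set $\Omega=\{x:\operatorname{rank}S_x\ge2\}$ is nonempty. For $x\in\Omega$, the real quadratic form $\operatorname{Im}S_x$ has rank at least four, so it is irreducible. By Lemma 6, it shares with $T_x$ the real hypersurface of zeros $\{w:S_x(w)<0\}$. Hence it divides $T_x$. We write
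$$T_x(w)=-2\operatorname{Im}S_x(w)\,\operatorname{Im}b(w),\qquad b(w)=\sum_kb_k(x)w_k,$$
where the $b_k$ are smooth on $\Omega$. Comparing the terms of types $(3,0)$ and $(2,1)$ in $w$ gives
$$R_{ijk}=R_{ij}b_k+R_{jk}b_i+R_{ki}b_j,\qquad R_{ij\bar l}=-R_{ij}\bar b_l.\tag{14}$$

We claim that $b$ is holomorphic. Fix $l$, and put $\alpha_k=\partial_{\bar l}b_k$ and $\beta_k=\alpha_k+\partial_k\bar b_l$. Computing $R_{ijk\bar l}$ from each equation in (14) gives
$$R_{ij}\beta_k+R_{jk}\alpha_i+R_{ki}\alpha_j=0.$$
Thus $S_x(w)\beta(v)+2S_x(w,v)\alpha(w)=0$ for all $v,w$. Since the rank is at least two, there is $v\in\ker\beta$ with $S_x(\cdot,v)\ne0$. It follows that $\alpha=0$, which proves the claim.

Near a point of $\Omega$, choose a nonvanishing entry $R_{ij}$. By (14), $b_k=-\partial_k\log\overline{R_{ij}}$, so $\partial_lb_k=\partial_kb_l$. Hence $b_k=\partial_kh$ locally, for a holomorphic function $h$. The second equation in (14) now shows that the matrix
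$$W=e^{\bar h-h}(R_{ij})$$
is holomorphic. Its scalar factor has modulus one.

Consider the sum of the squared moduli of the $2\times2$ minors of $(R_{ij})$. It is continuous on $\mathbb C^N\setminus\{0\}$ and constant on rays, so it attains a positive maximum at some $x_0\in\Omega$. Near $x_0$, the minors of $W$ form a holomorphic vector whose Euclidean norm has an interior maximum. They are therefore constant; that is, the exterior square $\wedge^2W$ is constant.

However, $W(y)y=0$. So this constant operator annihilates $y\wedge v$ for all $v$ and all $y$ near $x_0$. These vectors span $\wedge^2\mathbb C^N$. Hence $\wedge^2W=0$, which contradicts $x_0\in\Omega$. ∎

**Theorem 3.** *Let $R(\zeta x)=|\zeta|^2R(x)$, and let $R$ be $C^\infty$ on $\mathbb C^N\setminus\{0\}$. The following are equivalent.*

1. *$R$ is benign.*
2. *For every $x$ with $S_x\ne0$, some Hermitian form $P\le R$ equals $R$ on a smooth real hypersurface through $x$.*

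*In this case, near every such $x$, the function $R$ is the maximum of a smooth one-parameter family of Hermitian forms.*

*Proof.* Let $R$ be benign and $S_x\ne0$. By Lemma 7, $S_y=\ell_y^2$ for $y$ near $x$, with $\ell_y\ne0$ depending smoothly on $y$. Put $\omega_y=\operatorname{Re}\ell_y$ and $P_y=H_y-|\ell_y|^2$. Lemma 6 gives $P_y\le R$. By (13), $P_y(y)=R(y)$, and $T_y$ vanishes on the real hyperplane $\ker\omega_y$. Writing $P_y(\cdot,\cdot)$ for the associated real bilinear form, we also have
$$\tfrac12R'(y)[w]=P_y(y,w),\qquad\tfrac12R''(y)[v,w]=P_y(v,w)+2\omega_y(v)\omega_y(w).$$

Take $v,w\in\ker\omega_y$. Differentiating the second identity gives
$$(\partial_vP_y)(w)=\tfrac12R'''(y)[v,w,w]=0,$$
where the last equality follows by polarizing $T_y$. Every complex line meets a real hyperplane nontrivially, so a Hermitian form vanishing on $\ker\omega_y$ is zero. Thus $\partial_vP_y=0$ for $v\in\ker\omega_y$.

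Differentiating the first identity gives $(\partial_vP_y)(y,w)=2\omega_y(v)\omega_y(w)$ for all $v,w$. Hence the map $y\mapsto P_y$ has rank exactly one. By the constant rank theorem, its image is locally a smooth curve, and its fibers are hypersurfaces. On the fiber through $x$ we have $R(y)=P_y(y)=P_x(y)$. This proves statement 2 and the last assertion.

Conversely, assume statement 2. We show that
$$H_x(w)-|S_x(w)|\le R(w)\quad\text{for all }x\ne0\text{ and all }w.\tag{15}$$
Let $U=\{x:S_x\ne0\}$. For $x\in U$, the function $R-P\ge0$ vanishes on a hypersurface through $x$, so $H_x+\operatorname{Re}S_x=P$ on its tangent hyperplane. Every $w$ has a unimodular multiple in that hyperplane. This proves (15) on $U$, and hence on its closure $\overline U$ in $\mathbb C^N\setminus\{0\}$.

On a component of the complement of $\overline U$, all $R_{ij}$ vanish, so $H_x$ is constant. If the component has a nonzero boundary point, then (15) follows from its validity at that point. Otherwise the component is all of $\mathbb C^N\setminus\{0\}$, and $R=H_x$. This proves (15).

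Finally, let a Hermitian form $P$ touch $R$ from below at $x$. Comparing Hessians gives $P\le H_x+\operatorname{Re}S_x$. Minimizing over the phase of the argument and using (15), we obtain $P\le R$. ∎

## 4 Examples

### 4.1 The $\ell_p$ norms

Let $G=\|\cdot\|_p$ with $1<p\le2$. Inequality (4) holds with $K=1/(p-1)$ [2]. The constant is optimal, as one sees from $x=e_1+e_2$ and $y=s(e_1-e_2)$ with $s\to0$. Hence $K(G)=1/(p-1)$.

A quadratic form has the same mean over the basis vectors as over the vectors $(\pm1,\dots,\pm1)/\sqrt N$. Together with Hölder's inequality, this gives the classical value
$$d(G)^2=N^{2/p-1}=N^{\frac{K-1}{K+1}}.$$
Combining this with Theorem 1 gives the following.

**Corollary 1.** *For $1\le d<\sqrt N$, with $G$ ranging over norms on $\mathbb R^N$,*
$$\frac{\ln(CN)+2\ln d}{\ln(CN)-2\ln d}\ \le\ \inf_{d(G)\ge d}K(G)\ \le\ \frac{\ln N+2\ln d}{\ln N-2\ln d}.$$

### 4.2 The entropy

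Let $R(x)=\sum_ix_i^2\ln(x_i^2/\|x\|^2)$, extended by continuity. On the unit sphere it takes values in $[-\ln N,0]$. The endpoints are attained at the normalized sign vectors and at the basis vectors, so the same averaging gives $\delta(R)=\frac12\ln N$.

As $q\downarrow2$, we have the familiar expansion $\|x\|_q^2=\|x\|^2+\frac{q-2}2R(x)+o(q-2)$. Differentiating (6) for $Q=\|\cdot\|_q^2$ at $q=2$ gives (5) with $\varepsilon=2$. For $x=e_1+e_2$ and $y=s(e_1-e_2)$,
$$R(x+y)+R(x-y)-2R(x)-2R(y)=8s^2+o(s^2),$$
so no smaller constant works. Therefore
$$\varepsilon(R)=2=\frac{4\,\delta(R)}{\ln N}.$$

Thus Theorem 2 is sharp apart from the additive constant $56$. Some such constant is necessary. For $N=2$ and $R=\min(x_1^2,x_2^2)$, we have $\delta(R)=1/4$, and (5) holds with $\varepsilon=1<1/\ln2$.

### 4.3 Hermitian matrices

Let $G(x)=\|x\|_{B_1}+\|x\|_{B_2}$ on $\mathbb C^N$, where $B_1,B_2$ are positive definite and not proportional. This norm is not Euclidean, because the product $B_1(x)B_2(x)$ of two nonproportional irreducible real polynomials is not a square. For $0<t<1$,
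$$\frac{B_1}t+\frac{B_2}{1-t}-G^2=\frac{\varphi_t^2}{t(1-t)},\qquad\varphi_t=(1-t)\|\cdot\|_{B_1}-t\|\cdot\|_{B_2}.$$
Take $R=-G^2$. Given $x\neq0$, choose $t$ with $\varphi_t(x)=0$. If $\varphi_t'(x)=0$, then $S_x=0$. Otherwise $\{\varphi_t=0\}$ is a hypersurface near $x$, on which $R$ equals its Hermitian minorant $-B_1/t-B_2/(1-t)$. By Theorem 3, $R$ is benign.

At a local minimizer $x$ of $\mu=M/G^2$, the form $-M/\mu(x)$ touches $R$ from below. Hence, for every positive definite Hermitian $M$, every local minimizer of
$$\tfrac12\langle x,Mx\rangle-\gamma\|x\|_{B_1}-\gamma\|x\|_{B_2}$$
is global. So Theorems 1 and 2 are false over $\mathbb C$.

Smoothness is essential in Lemma 7. Let $R(y)=-|y^Ty|$, and let a Hermitian form $P$ touch $R$ from below at $x$. After a change of phase, $x^Tx\ge0$. The real quadratic form $-\operatorname{Re}(y^Ty)-P(y)$ then has the local minimum value $0$ at $x$, so it is nonnegative everywhere. Varying the phase of $y$ gives $P\le R$. Thus $R$ is benign. However, $S_{e_1}(w)=-\sum_{j\ge2}w_j^2$ has rank at least two when $N\ge3$.

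## 5 Conclusion

We measured the loss that the unconstrained framework suffers outside the Euclidean setting, in the worst case over the matrix. Over $\mathbb R$, every non-Euclidean norm and every nonquadratic term in $\mathcal H_N$ produces spurious local minimizers for some matrix. The $\ell_p$ norms and the entropy make the loss as small as possible, up to replacing $N$ by a constant multiple of $N$. Over $\mathbb C$, the framework extends further, and Theorem 3 describes all of its smooth extensions of the form (3).

We have not optimized the absolute constants. It also remains to classify the nonsmooth benign functions on $\mathbb C^N$, and to find the sharp quantitative bound for Hermitian matrices.
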